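# Independent adaptive learning from two samples: no regret, mixed equilibria and optimal coordination

Claude

*Autonomous unpublished manuscript*

**Abstract**

We analyze the independent adaptive learners of Melo and Lopes [16] with sample size two and a high, constant temperature. Such a learner draws two of its last $m$ plays and repeats one of them, with a slight bias toward the one that paid more. It has no clock, keeps no estimates and ignores the order of its memories. We prove that, with $n$ actions, its long-run regret is $O(\sqrt{n/m})$ against any adaptive opponent. We then prove that one choice of parameters, independent of the game, gives vanishing regret and three guarantees in self-play as $m\to\infty$. The strategies concentrate on the Nash equilibria of two-player constant-sum games, on the strict equilibria of weakly acyclic games, and on the global maximizers of the potential in potential games. In particular, the learners coordinate optimally in every fully cooperative game. All results allow arbitrary bounded noise in the rewards.

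## 1 Introduction

An agent that shares its environment with other agents often cannot see what they do. Claus and Boutilier [5] call it an *independent learner* if it acts on its own actions and rewards alone. One would like such a learner to perform well against arbitrary opponents, to reach an equilibrium against copies of itself, and to reach the best equilibrium when interests are common.

Melo and Lopes [16] proposed a very simple candidate, modeled on Young's adaptive play [22]. Each player samples $K$ of its last $m$ plays and favors the action with the best sample average. They study the limit in which this choice becomes greedy. In their experiments the learners sometimes settle on inferior equilibria of cooperative games. In a zero-sum game they settle on a pure profile that is not an equilibrium, and the authors remark that the algorithm can only have pure limits.

Other payoff-based methods address the three goals separately. Leslie and Collins [12] approximate equilibria of zero-sum games using importance-weighted value estimates. Marden et al. [15] treat weakly acyclic games with noisy rewards by synchronized phases of experimentation, and Yongacoglu et al. [21] remove the synchronization. Chasparis [4] uses aspiration levels instead of phases, under small noise. Marden and Shamma [14] and Leslie and Marden [13] select potential maximizers by variants of log-linear learning. Regret testing [7, 9] reaches equilibria in broad classes of games through a random search organized in long testing periods.

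Against arbitrary opponents, finite recall is itself an obstacle. Lehrer and Solan [11] showed that small regret is attainable with bounded recall, but Zapechelnyuk [23] showed that natural better-reply rules fail. Schneider and Vodrahalli [18] study full-information rules that depend only on the last $m$ reward vectors. They obtain regret of order $m^{-1/2}$, prove that stationary rules which ignore the order of these vectors have regret bounded away from zero, and ask about bandit feedback.

In this paper we show that the learner of [16] meets all three goals when $K=2$ and the temperature is of order $\sqrt m$ (Theorems 3.1 and 3.3). To our knowledge, it is the first stationary, order-oblivious rule with bounded recall shown to have small regret under bandit feedback. It escapes the impossibility result of [18] because its own past actions carry information for much longer than $m$ rounds.

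The idea is that the memory of a single player behaves like a population under weak selection. Pairwise imitation in actual populations is known to produce the replicator dynamics [17, 19], and Wright's stationary distribution [20] suggests the selection of potential maximizers. Those results do not cover a first-in, first-out memory, whose action frequencies are not Markov and whose rewards are stale and possibly adversarial.

## 2 Background

### 2.1 Strategic and repeated games

There are $N$ players. Player $k$ has a finite set $\mathcal A_k$ of $n_k$ actions. When the joint action $a$ is played, a reward vector in $[0,1]^N$ is drawn from a law that depends only on $a$ and has means $r_k(a)$. Each player observes only its own action and reward.

We write $\Delta$ for the set of mixed profiles $y=(y_k(u))$ and extend functions of $a$ multilinearly to $\Delta$. A *face* of $\Delta$ is obtained by restricting each player to a subset of its actions.

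### 2.2 Nash equilibria

A profile is a *Nash equilibrium* if no player gains by deviating. A pure equilibrium is *strict* if every deviation causes a loss. We consider three classes of games.

- A two-player game is *constant-sum* if $r_1+r_2$ is constant.
- A game is *weakly acyclic* if every joint action leads to a strict equilibrium by unilateral changes, none of which lowers the mover's payoff. This includes the class of [22].
- A game is a *potential game* if there is a function $\Phi$ such that, for each $k$, $r_k-\Phi$ does not depend on $a_k$. A fully cooperative game has its common payoff as a potential.

### 2.3 The replicator dynamics

For $y\in\Delta$ and a vector $\xi=(\xi_k(u))$, put
$$b(y)_k(u)=y_k(u)\big(r_k(u,y_{-k})-r_k(y)\big),\qquad (S(y)\xi)_k(u)=y_k(u)\big(\xi_k(u)-y_k\cdot\xi_k\big).$$
The *replicator dynamics* is $\dot y=b(y)$. Note that $\xi\cdot S(y)\xi=\sum_k\operatorname{Var}_{y_k}(\xi_k)$. In a potential game, $b=S\nabla\Phi$.

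## 3 Independent adaptive learning from two samples

### 3.1 The learning process

Consider one player with $n$ actions, and omit its index. The parameters are the memory $m$, the temperature $T$ and the exploration rate $\lambda>0$. The first $m$ plays are arbitrary. In each later round $t$, the player acts uniformly at random with probability $\lambda$. Otherwise:

1. It draws two of its plays $(a_s,R_s)$, without replacement, from the window $W_t=\{t-m,\dots,t-1\}$.
2. It lets $EP(u)$ be the average reward of action $u$ in this sample, with $EP(u)=-\infty$ if $u$ is absent.
3. It plays $u$ with probability proportional to $e^{EP(u)/T}$.

This is the rule of [16] with $K=2$, using both Boltzmann and uniform exploration.

Write $\eta=1/(2T)$, and let $I_s(u)$ be the indicator of $a_s=u$. Of two sampled plays $s$ and $s'$, the first is copied with probability $\frac12(1+\tanh\eta(R_s-R_{s'}))$. The strategy in round $t$ is therefore
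$$\sigma_t(u)=\frac\lambda n+\frac{1-\lambda}m\sum_{s\in W_t}I_s(u)(1+g_{s,t}),\qquad g_{s,t}=\frac1{m-1}\sum_{s'\in W_t}\tanh\eta(R_s-R_{s'}).\tag{1}$$
We have $|g_{s,t}|\le\eta$ and $\sum_s g_{s,t}=0$. Throughout, $1/m\le\lambda\le\eta$. Hence, with $\bar R_t$ the average reward in the window,
$$g_{s,t}=\eta(R_s-\bar R_t)+O(\eta^2).\tag{2}$$

### 3.2 Regret of the learning process

Before $a_t$ is drawn, an opponent who knows the past chooses rewards $R_t(u)\in[0,1]$ for all actions $u$, possibly at random. The player sees only $R_t=R_t(a_t)$. Play in a game is a special case, obtained by drawing the other players' actions and the noise first. In this subsection all constants are absolute, and $C$ may change from line to line.

**Theorem 3.1.** *There are constants $C_0,\eta_0>0$ with the following property. Suppose that $C_0n/m\le\lambda\le\eta\le\eta_0$. For every opponent, every action $u$ and every block of $H$ consecutive rounds after round $m$,*
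$$\mathbb E\Big[\sum_{t\in\text{block}}(R_t(u)-R_t)\ \Big|\ \text{history before the block}\Big]\le H\Big(\frac\lambda\eta+C\eta\Big)+\frac{Cm\log m}\eta .$$
*Moreover, with probability 1,*
$$\limsup_{H\to\infty}\ \max_u\frac1H\sum_{t\le H}(R_t(u)-R_t)\le\frac\lambda\eta+C\eta .$$
*For large $m/n$, the choice $\lambda=C_0n/m$, $\eta=\sqrt{n/m}$ makes the right side $O(\sqrt{n/m})$.*

The proof uses Jensen's inequality to absorb the delay caused by the window. The main difficulty is the sampling error for rare actions. The next lemma shows that exploration pays for this error.

**Lemma 3.2.** *Under the same hypotheses, let $t>2m$, and let $\mathbb E'$ denote expectation given the history before $W_t$. Then*
$$\begin{aligned}\mathbb E'\log\sigma_t(u)\ \ge\ &\mathbb E'\,\frac1m\sum_{s\in W_t}\big[\log\sigma_s(u)+\eta(R_s(u)-R_s)\big]-\lambda-C\eta^2\\&+\Big(\frac\lambda n-\frac Cm\Big)(1-C\eta)\,\mathbb E'\frac1{\sigma_t(u)} .\end{aligned}$$

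PROOF. Put $\theta=m\lambda/n\ge C_0$, $Y_s=I_s(u)e^{\eta R_s}$ and $D=\theta+\sum_{s\in W_t}Y_s$. By (1) and (2),
$$m\sigma_t(u)=\theta+(D-\theta)\exp\big(-\eta\bar R_t-\lambda+O(\eta^2)\big).\tag{3}$$
Thus $\log\sigma_t(u)\ge\log(D/m)-\eta\bar R_t-\lambda-C\eta^2$.

Given the past and the vector $R_s(\cdot)$, the mean of $Y_s$ is $\sigma_s(u)e^{\eta R_s(u)}$. Let $\Lambda$ be the sum of these means over $W_t$, and write $D=\theta+\Lambda+M$. The inequality $\log(D/\Lambda)\ge1-\Lambda/D$ and Jensen's inequality give
$$\log\frac Dm\ge\frac1m\sum_{s\in W_t}\big[\log\sigma_s(u)+\eta R_s(u)\big]+\frac{\theta+M}D .$$
By (3), $1/D\ge(1-C\eta)/(m\sigma_t(u))$. For $C_0$ large and $\eta_0$ small, it therefore suffices to prove
$$\big|\mathbb E'[M/D]\big|\le C\,\mathbb E'[1/D]+C\eta^2.\tag{4}$$

Number the rounds of $W_t$ by $j=0,\dots,m-1$. Let $Q_j=\sum_{i<j}Y_i$, let $M_j$ be its martingale part, and put $M^*=\max_{j\le m}|M_j|$. Thus $M=M_m$.

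Apply (3) in round $j$. Both $\sigma_j(u)$ and the conditional mean of $Y_j$ have the form $(c_j+Q_j/m)(1+O(\eta))$, where $c_j\ge\theta/m$ is determined by the history before $W_t$. Put $B=\sum_jc_j\ge\theta$, and define $\nu_j=\sum_{i<j}(c_i+\nu_i/m)$. The discrete Gronwall inequality gives
$$Q_m+\Lambda\le C(B+M^*),\qquad |Q_m-\nu_m|\le C(M^*+\eta B).$$

The martingale has bounded increments and predictable variation at most $2\Lambda$. Burkholder's inequality [10, Theorem 2.11] then gives
$$\mathbb E'(M^*)^4\le C(\mathbb E'\Lambda^2+1)\le C\big(B^2+\mathbb E'(M^*)^2\big).$$
Hence $\|M^*\|_4\le C\sqrt B$, where norms refer to $\mathbb E'$.

Since $\sigma_j(u)\ge c_j/2$, the sum $Q_m$ stochastically dominates a sum of independent Bernoulli variables with total mean $B/2$. By Chernoff's bound, $Q_m\le B/4$ has conditional probability at most $e^{-B/16}$. As $D\ge1$, it follows that $\|1/D\|_2\le C/B$.

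The number $L=\theta+\nu_m\ge B$ is determined before $W_t$, so $\mathbb E'[M/L]=0$. By Hölder's inequality,
$$\Big|\mathbb E'\frac MD\Big|=\Big|\mathbb E'\frac{M(L-D)}{LD}\Big|\le\frac{C\sqrt B(\sqrt B+\eta B)}{B^2}\le C\Big(\frac1B+\eta^2\Big).$$
Finally, $\mathbb E'D\le CB$, so $1/B\le C\,\mathbb E'[1/D]$ by Jensen's inequality. This proves (4). □

PROOF OF THEOREM 3.1. The last term in Lemma 3.2 is nonnegative. Drop it, and sum over the rounds $t$ of the block whose windows lie in the block. All but $O(m)$ rounds receive total weight one on both sides. Since $-\log m\le\log\sigma_s(u)\le0$, the logarithms cancel up to $O(m\log m)$. Division by $\eta$ gives the first claim.

For the second claim, divide time into blocks of a fixed length and apply the strong law for bounded martingale differences to the block sums. Then let the block length tend to infinity. □

### 3.3 Convergence of the learning process

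From now on the game is fixed, and all players use the rule independently with
$$T=\sqrt m,\qquad m\lambda\to\infty,\qquad \sqrt m\,\lambda\to0\qquad(m\to\infty).\tag{5}$$
For example, $\lambda=(\log m)/m$ satisfies (5) and gives regret $O(m^{-1/2}\log m)$ by Theorem 3.1. The symbols $\sigma_t$ and $I_t$ now denote the vectors of all players' strategies and indicators.

The last $m$ joint plays form a Markov chain. With probability $\lambda^{Nm}$, everyone explores for $m$ consecutive rounds, which erases the initial state. By Doeblin's theorem, the chain has a unique stationary law $\pi_m$ and converges to it from every initial state.

**Definition 3.1.** *Play* concentrates on *a closed set $E\subseteq\Delta$ if, for every $\delta>0$, $\pi_m(\operatorname{dist}(\sigma_t,E)>\delta)\to0$ as $m\to\infty$.*

This probability is the limit, as $t\to\infty$, of the probability that the current strategies are far from $E$. With probability 1, it is also the long-run fraction of rounds in which they are.

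**Theorem 3.3.** *Under (5), play concentrates on*

1. *the set of Nash equilibria, in every two-player constant-sum game;*
2. *the set of strict Nash equilibria, in every weakly acyclic game;*
3. *the set of global maximizers of $\Phi$, in every potential game.*

The rest of this section proves the theorem. Constants may now depend on the game.

### 3.4 Constant-sum games

We compare play with a rest point of the replicator dynamics with mutation. Abe et al. [1] use the same comparison for a different algorithm.

PROOF OF THEOREM 3.3(1). Let $\mu=\lambda/\eta$, so that $\mu\to0$, and let $y^0$ be the uniform profile. The map
$$y\mapsto y+\frac{b(y)+\mu(y^0-y)}{1+\mu}$$
sends $\Delta$ into its relative interior. By Brouwer's theorem it has a fixed point $z$, which satisfies
$$r_k(u,z_{-k})-r_k(z)=\mu\Big(1-\frac1{n_kz_k(u)}\Big).\tag{6}$$
No deviation from $z$ gains more than $\mu$. By compactness, the distance from $z$ to the set of equilibria tends to zero.

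Take stationary expectations in Lemma 3.2. The logarithms cancel, and division by $\lambda$ gives
$$\frac1\mu\,\mathbb E\big[r_k(u,\sigma_{-k})-r_k(\sigma)\big]+\frac{1-\varepsilon}{n_k}\,\mathbb E\frac1{\sigma_k(u)}\le1+\varepsilon,\qquad\varepsilon=O\Big(\frac1{m\lambda}\Big).\tag{7}$$
The constant-sum property and (6) imply
$$\sum_k\big[r_k(z_k,\sigma_{-k})-r_k(\sigma)\big]=-\sum_k\big[r_k(\sigma_k,z_{-k})-r_k(z)\big]=\mu\Big(\sum_{k,u}\frac{\sigma_k(u)}{n_kz_k(u)}-2\Big).$$
Multiply (7) by $z_k(u)$ and sum over $k$ and $u$. We obtain
$$\sum_{k,u}\frac1{n_k}\,\mathbb E\Big[\frac{\sigma_k(u)}{z_k(u)}+\frac{z_k(u)}{\sigma_k(u)}-2\Big]\le\frac{4+2\varepsilon}{1-\varepsilon}-4=O(\varepsilon).$$
Each bracket is at least $(\sigma_k(u)-z_k(u))^2$. Hence $\mathbb E|\sigma-z|^2=O(\varepsilon)\to0$. □

The proof bounds the expected gain from the best deviation by $O(\mu+\sqrt\varepsilon)$. For $\lambda=m^{-2/3}$, this is $O(m^{-1/6})$.

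### 3.5 Typical and rare motions of the memory

The other two parts depend on rare transitions. We follow the scheme of Freidlin and Wentzell [8], proving the required estimates directly. Set
$$\gamma=\frac2{m+1},\qquad h=\eta\gamma,\qquad\beta=\frac\eta\gamma\sim\frac{\sqrt m}4 .$$
Then $\beta h=\eta^2$ and $\gamma=O(\eta^2)$. By (5), $\eta^2=o(\lambda)$ and $\lambda=o(\eta)$. Define two profiles in $\Delta$:
$$x_t=\frac1m\sum_{j=1}^mI_{t-j},\qquad y_t=\gamma\sum_{j=1}^m\frac{m+1-j}m\,I_{t-j}.$$
The second weights each play by its remaining time in memory, like the reproductive value of population genetics. It satisfies
$$y_{t+1}-y_t=\gamma(I_t-x_t),\qquad x_t^2\le y_t\le2x_t\ \text{ coordinatewise}.\tag{8}$$
For the inequalities, note that an action occurring $c$ times has weight between $\gamma c(c+1)/(2m)$ and $\gamma c$. Also, $\sigma_t=x_t+O(\eta)$ by (1).

We now start at round $0$ from an arbitrary window, and call $th$ the *slow time*. All estimates hold for large $m$, uniformly in the initial window. A *tilted process* is one in which the players draw their actions independently from strategies $\tilde\sigma_t=\sigma_t+O(\eta)$. The original process is a special case.

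**Lemma 3.4.** *Fix $\tau>0$. In a tilted process, with probability at least $1-\exp(-m^{0.6})$, the following hold uniformly for $m\log^2m\le t\le\tau/h$:*
$$\sigma_t=y_t+o(1),\qquad \sigma_t-x_t=\eta\big(b(y_t)+o(1)\big).$$

PROOF. Use Azuma's inequality, a union bound and $\tilde\sigma_s=x_s+O(\eta)$. With the stated probability, for each player $k$ and action $u$, the sums of
$$I_{s,k}(u)-x_{s,k}(u)\qquad\text{and}\qquad R_{s,k}I_{s,k}(u)-x_{s,k}(u)\,r_k(u,x_{s,-k})$$
are $O(m^{0.9})$ over every interval in $[0,\tau/h]$ of length at most $m$. On this event, for $t\ge m$,
$$x_t=\frac1m\sum_{s\in W_t}x_s+O(m^{-0.1}).\tag{9}$$

Let $v_1,\dots,v_m$ be consecutive values of one coordinate, and ignore the error in (9) for a moment. Each $v_{m+j}$ with $j\le m$ is a convex combination of these values, with weight at least $i/m^2$ on $v_i$. Indeed, for $j\le i$ the weight is at least $1/m$. For $j>i$, the average defining $v_{m+j}$ includes $v_{m+1},\dots,v_{m+i}$.

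These common weights sum to at least $1/2$, so the oscillation is at least halved from one block of $m$ rounds to the next. By Gronwall's inequality, the errors add $O(m^{-0.1})$ per block. For $t\ge m\log^2m$, we conclude that $x_s=x_t+O(m^{-0.1})$ for all $s\in W_t$.

Since $y_t=(\gamma/m)\sum_{j\le m}\sum_{i\le j}I_{t-i}$, the first family of sums gives $y_t=x_t+o(1)$. The second family, with (1), (2) and $\lambda=o(\eta)$, gives $\sigma_t-x_t=\eta(b(x_t)+o(1))$. □

In particular, $\sigma_t-y_t\to0$ in probability under $\pi_m$. It therefore suffices to prove concentration for $y_t$.

A *controlled path* is a solution $\varphi:[0,\tau]\to\Delta$ of $\dot\varphi=b(\varphi)+S(\varphi)\xi$, where the control $\xi$ is continuous. Its *cost* is
$$c(\varphi)=\frac12\int_0^\tau\xi\cdot S(\varphi)\xi .$$

**Lemma 3.5.** *Fix $\tau,\delta>0$.*

*(a) There is $c>0$ such that, with probability at least $1-e^{-c\beta}$, $y_t$ stays within $\delta$ of the replicator solution from $y_0$ up to slow time $\tau$.*

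*(b) Let $\varphi$ be a controlled path on $[0,\tau]$. If $y_0$ lies in a sufficiently small fixed neighborhood of $\varphi(0)$, then $|y_{\lfloor\tau/h\rfloor}-\varphi(\tau)|<\delta$ with probability at least $e^{-\beta(c(\varphi)+\delta)}$.*

PROOF. Tilt the strategies by setting $\tilde\sigma_{t,k}(u)\propto\sigma_{t,k}(u)e^{\eta\xi_k(u)}$, with $\xi$ evaluated at slow time $th$. Then $\tilde\sigma_t=\sigma_t+\eta S(\sigma_t)\xi+O(\eta^2)$. By (8), on the event of Lemma 3.4,
$$y_{t+1}-y_t=h\big(b(y_t)+S(y_t)\xi+o(1)\big)+\gamma(I_t-\tilde\sigma_t),$$
except in the first $m\log^2m$ rounds. The total drift in those rounds is $O(hm\log^2m)=o(1)$.

Since $\gamma^2/h=1/\beta$, Azuma's inequality shows that the partial sums of the last term exceed any fixed size with probability exponentially small in $\beta$. By Gronwall's inequality, $y_t$ follows the controlled equation outside an event of exponentially small probability. Taking $\xi=0$ proves (a).

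For (b), let $\mathcal E$ be the event in question. Its tilted probability $\tilde{\mathbb P}(\mathcal E)$ tends to one. The relative entropy of the tilted law with respect to the original law is
$$\mathrm{KL}=\tilde{\mathbb E}\sum_{t<\lfloor\tau/h\rfloor}\Big(\frac{\eta^2}2\,\xi\cdot S(\sigma_t)\xi+O(\eta^3)\Big).$$
This is at most $\beta(c(\varphi)+\delta/2)$ if the neighborhood is small enough. The entropy inequality $\log\mathbb P(\mathcal E)\ge-(\mathrm{KL}+\log2)/\tilde{\mathbb P}(\mathcal E)$ completes the proof. □

A controlled path cannot change its support. To move between faces we need another estimate. It is stated in the Hellinger distance
$$d(y,z)^2=\sum_{k,u}\big(\sqrt{y_k(u)}-\sqrt{z_k(u)}\big)^2 .$$

**Lemma 3.6.** *Let $C_1=34\sqrt N$, and fix $z\in\Delta$ and $\rho,\delta>0$. If $d(y_0,z)\le\rho$, then $y_t$ reaches $\{d(\cdot,z)<\delta\}$ within a bounded slow time with probability at least $e^{-C_1\rho\beta}$.*

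PROOF. It suffices to show that, for $z$ with positive coordinates, the distance can be reduced from at most $2\rho$ to at most $\rho$ with probability at least $e^{-33\sqrt N\rho\beta}$. Indeed, we can apply this with $\rho/2,\rho/4,\dots$ a finite number of times. For general $z$, we first replace it by a positive profile within distance $\min(\delta/2,\rho/33)$.

Let $n=\max_kn_k$, $A=16\sqrt N/\rho$ and $\sqrt\kappa=\lambda/(nA\eta)$. Writing $i$ for a coordinate $(k,u)$, define
$$s_i=\sqrt{y_i+\kappa},\qquad\Psi(y)=A\sum_i\sqrt{z_i}\,s_i=A\Big(N-\frac{d(y,z)^2}2\Big)+o(1).$$
Fix a round, condition on the past, and omit $t$. Put
$$\xi_i=\partial_i\Psi(y)=\frac{A\sqrt{z_i}}{2s_i},\qquad\zeta=I-x,\qquad\chi=\beta\big(\Psi(y+\gamma\zeta)-\Psi(y)\big).$$
By (5), the quantities $\eta\xi_i$, $\gamma/\kappa$ and $\gamma/(\eta s_i)$ are all $o(1)$. Taylor's formula therefore gives
$$\chi=\eta\,\xi\cdot\zeta+O\Big(\eta\gamma\sum_i\frac{\zeta_i^2}{s_i^3}\Big)=\eta\,\xi\cdot\zeta+o(\eta^2)\sum_i\xi_i^2\zeta_i^2 .$$
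In particular, $\chi=o(1)$.

By (8), $x_i\le s_i$. Thus $x_i\xi_i$ is bounded, and so is $\sigma_i\xi_i\le(2x_i+\lambda)\xi_i$. It follows that $\mathbb E\sum_i\xi_i^2\zeta_i^2\le\xi\cdot S(\sigma)\xi+O(1)$. We also have $\mathbb E(\xi\cdot\zeta)^2\ge\xi\cdot S(\sigma)\xi$. Expanding the exponential gives
$$\mathbb Ee^\chi\ge1+\eta\,\xi\cdot(\sigma-x)+\eta^2\Big[\big(\tfrac12-o(1)\big)\,\xi\cdot S(\sigma)\xi-o(1)\Big].$$

Let $v_k=\operatorname{Var}_{x_k}(\xi_k)$. Equation (1), with $\sum_sg_{s,t}=0$ and $|g_{s,t}|\le\eta$, implies
$$\xi\cdot(\sigma-x)\ge-\eta\sum_k\sqrt{v_k}+\frac\lambda n\sum_i\xi_i-O(\lambda).$$
If two distributions satisfy $p\ge cq$, then $\operatorname{Var}_p\ge c\operatorname{Var}_q$. We apply this to $\sigma\ge(1-o(1))x$ and use $\sqrt v\le v/8+2$ to obtain
$$\frac{\mathbb Ee^\chi-1}{\eta^2}\ge\frac14\sum_kv_k+\frac\lambda{n\eta}\sum_i\xi_i-2N-o(1).\tag{10}$$

Let $B_k=\sum_u\sqrt{y_k(u)z_k(u)}\le1$, so that $d(y,z)^2=2\sum_k(1-B_k)$. Since $x\ge y/2$, $y_i=s_i^2-\kappa$ and $0\le y_k\cdot\xi_k\le AB_k/2$,
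$$2\sum_kv_k\ge\xi\cdot S(y)\xi\ge\frac{A^2}4\sum_k(1-B_k^2)-\kappa\sum_i\xi_i^2\ge\frac{A^2d(y,z)^2}8-\frac\lambda{2n\eta}\sum_i\xi_i .$$
The last step uses $\kappa\xi_i\le A\sqrt\kappa/2$. If $d(y,z)>\rho$, the right side of (10) is therefore at least $2N-o(1)$. Hence $\mathbb Ee^\chi\ge e^{\eta^2}=e^{\beta h}$.

This shows that $\exp\big(\beta(\Psi(y_t)-th)\big)$ is a submartingale until $d(y_t,z)\le\rho$. Let $p$ be the probability that this happens by round $\lceil\tau/h\rceil$. Optional stopping gives
$$p+e^{-\beta\tau}\ge e^{-\beta(2A\rho^2+o(1))}.$$
Since $2A\rho^2=32\sqrt N\rho$, the choice $\tau=34\sqrt N\rho$ proves the claim. □

A *route* is a finite concatenation of controlled paths and jumps, where a jump from $z$ to $z'$ costs $C_1d(z,z')$. Let $V(z,z')$ be the infimum of the costs of routes from $z$ to $z'$. It satisfies the triangle inequality.

**Corollary 3.7.** *Let $E\subseteq\Delta$ be compact and $U\subseteq\Delta$ be open. Suppose that for each $z\in E$ there is $z'\in U$ with $V(z,z')<c$. Then, from every window with $y_0\in E$, the process reaches $U$ within a bounded slow time with probability at least $e^{-c\beta}$.*

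PROOF. Fix a route from $z$ into $U$ with cost below $c$. By Lemmas 3.5(b) and 3.6, each piece carries a small enough neighborhood of its starting point into any prescribed neighborhood of its endpoint, with an exponent arbitrarily close to its cost. Choose these neighborhoods backward from $U$, and apply the strong Markov property. This proves the claim near $z$. Finitely many such neighborhoods cover $E$. □

### 3.6 Weakly acyclic games

The replicator dynamics preserves volume in logarithmic coordinates, a fact going back to Eshel and Akin [6]. Biggar and Shames [2] use it to obtain pseudo-orbits ending at pure profiles. Here we need the *total* cost of the perturbations to be small, which we achieve with a weak control that expands volume.

**Lemma 3.8.** *In every game, for each $z\in\Delta$ there is a pure profile $a$ with $V(z,a)=0$. Moreover, $V(a,a')=0$ if $a'$ results from $a$ by a unilateral change that does not lower the mover's payoff.*

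PROOF. We use induction on the dimension $q$ of the face $F$ whose relative interior contains $z$. The case $q=0$ is trivial.

For $q>0$, fix an action $u_k$ of each player in $F$, and use the coordinates $w_k(u)=\log(y_k(u)/y_k(u_k))$. Under the control $\xi=\alpha w$, with $\alpha>0$,
$$\dot w_k(u)=r_k(u,y_{-k})-r_k(u_k,y_{-k})+\alpha w_k(u).$$
The payoff difference does not depend on $w_k$, so this vector field has divergence $\alpha q$.

Fix $\delta>0$. Choose a small coordinate ball $B$ whose points are within Hellinger distance $\delta$ of $z$. Choose a large coordinate ball $B'\supset B$ whose boundary points are within $\delta$ of the boundary of $F$. Take $c$ with $e^{cq}\operatorname{vol}B>\operatorname{vol}B'$.

By Liouville's formula, some solution starting in $B$ reaches $\partial B'$ by time $c/\alpha$. Until then its control is $O(\alpha)$, so its cost is $O(\alpha)$. Add a jump at each end, and apply the induction hypothesis on the boundary of $F$. This gives $\min_aV(z,a)\le2C_1\delta+O(\alpha)$. Let $\alpha\to0$, and then $\delta\to0$.

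For the second claim, work on the edge from $a$ to $a'$, and put the constant control $\alpha$ on the new action. Its log-odds increase at rate at least $\alpha$. Any compact part of the open edge is thus traversed at cost $O(\alpha)$. Two arbitrarily small jumps complete the route. □

PROOF OF THEOREM 3.3(2). Let $U$ be the set of profiles $y$ such that, for some strict equilibrium $a^*$, we have $y_k(a_k^*)>1-\delta$ for all $k$. For small $\delta$, each $1-y_k(a_k^*)$ decays exponentially along replicator solutions starting in the corresponding part of $\bar U$. These solutions therefore lie in a compact subset of $U$ at all times in $[1,3]$.

By Lemma 3.5(a), the process started in $U$ lies in $U$ throughout slow times $[1,3]$ with probability at least $1-e^{-c\beta}$, for some $c>0$. By iteration, it does so throughout any fixed interval $[1,\tau']$ with probability $1-O(e^{-c\beta})$, with the same $c$.

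By Lemma 3.8 and weak acyclicity, every $z\in\Delta$ has $V(z,a^*)=0$ for some strict equilibrium $a^*$. By Corollary 3.7, from any window the process reaches $U$ by some fixed slow time $\tau$ with probability at least $e^{-c\beta/2}$. For $t=\lceil(\tau+2)/h\rceil$, stationarity gives
$$\tfrac12e^{-c\beta/2}\,\pi_m(y_0\notin U)\le\mathbb P(y_0\notin U,\ y_t\in U)=\mathbb P(y_0\in U,\ y_t\notin U)=O(e^{-c\beta}).$$
Hence $\pi_m(y_0\notin U)=O(e^{-c\beta/2})\to0$. □

### 3.7 Potential games

Put $G=\nabla\Phi\cdot S\nabla\Phi\ge0$. Along replicator solutions, $\dot\Phi=G$, and $G$ vanishes exactly on the set of rest points.

This set is compact and semialgebraic. It therefore has finitely many connected components $Z_1,\dots,Z_p$. Any two points of a component are joined within it by a continuous path that, apart from finitely many points, is $C^1$ with locally constant support [3]. The derivative of $\Phi$ vanishes along such a path, so $\Phi$ has a constant value $\Phi_j$ on $Z_j$.

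The limit set of a replicator solution is connected and consists of rest points. Each $z\in\Delta$ is thus *attracted* to exactly one component.

**Lemma 3.9.** *If $z$ is attracted to $Z_j$ and $z'\in Z_j$, then $V(z,z')=0$ and $V(z',z)\le2(\Phi_j-\Phi(z))$.*

PROOF. Consider a compact $C^1$ piece of a path in $Z_j$ with constant support. It can be traversed at speed $\alpha$ with the control $\xi=\dot\varphi/\varphi$ on the support, at cost $O(\alpha)$. Arbitrarily small jumps connect the finitely many pieces. Hence $V=0$ on $Z_j\times Z_j$.

The replicator solution from $z$ has zero cost and approaches $Z_j$, which gives the first claim. The control $\xi=-2\nabla\Phi$ runs this solution backward, at cost $2\int G\le2(\Phi_j-\Phi(z))$. This gives the second claim. □

PROOF OF THEOREM 3.3(3). Fix a small $\delta>0$. Let $U_j=\{d(\cdot,Z_j)<\rho\}$, where $\rho$ is so small that these sets have disjoint closures, $C_1\rho<\delta$, and $|\Phi-\Phi_j|<\delta$ on $U_j$. Hellinger balls are convex, so every point of $U_j$ is joined to $Z_j$ by a segment in $U_j$. Let $U=\bigcup_jU_j$. Outside $U$, the function $G$ is at least some $G_0>0$.

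Stationarity, (8) and Lemma 3.4 give
$$0=\mathbb E\big[\Phi(y_{t+1})-\Phi(y_t)\big]=h\big(\mathbb E\,G(y_t)+o(1)\big).$$
Therefore $\pi_m(y_t\notin U)\to0$. It remains to compare the weights
$$\omega_j=\pi_m(y_t\in U_j)\,e^{-2\beta\Phi_j}.$$
We claim that, for every nonempty proper subset $J$ of $\{1,\dots,p\}$ and large $m$,
$$\min_{i\in J}\omega_i\le e^{C\delta\beta}\max_{j\notin J}\omega_j,\tag{11}$$
where $C$ depends only on the game.

Let $\ell$ be the supremum, over continuous paths in $\Delta$ from $\bigcup_{i\in J}Z_i$ to $\bigcup_{j\notin J}Z_j$, of the minimum of $\Phi$ on the path. Say that an *outward crossing* starts in round $t$ if $y_t\in U_i$ for some $i\in J$, and the next visit to $U$ is in some $U_j$ with $j\notin J$. Define inward crossings symmetrically. The two kinds alternate, so in the stationary process they have the same probability $f$ of starting in a given round.

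*Lower bound on $f$.* Take a path, as in the definition of $\ell$, on which $\Phi\ge\ell-\delta$. By connectedness, it contains points $z,z'$ with $C_1d(z,z')<\delta$ that are attracted to components $Z_i$ and $Z_j$ respectively, with $i\in J$ and $j\notin J$. By Lemma 3.9, the value of $V$ from any point of $\bar U_i$ to $Z_j$ is at most $2(\Phi_i-\ell)+4\delta$.

Corollary 3.7 now bounds from below the probability of going from $U_i$ to $U_j$ in $O(1/h)$ rounds. Every such passage contains an outward crossing. Since $1/h=e^{o(\beta)}$, a union bound over the starting round gives
$$f\ge\omega_i\,e^{\beta(2\ell-6\delta)}.\tag{12}$$

*Upper bound on $f$.* Start from any window with $y_0\in U_j$ and $j\notin J$. Let $\vartheta\ge1$ be the round of the next visit to $U$. Put $\xi_t=-2(1-\delta)\nabla\Phi(y_t)$, and consider the mean-one martingale
$$\mathcal M_t=\prod_{s<t}\frac{\exp(\beta\,\xi_s\cdot(y_{s+1}-y_s))}{\mathbb E[\exp(\beta\,\xi_s\cdot(y_{s+1}-y_s))\mid\text{past}]}.$$
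By (8), the logarithm of the denominator is
$$\eta\,\xi_s\cdot(\sigma_s-x_s)+\tfrac12\eta^2\,\xi_s\cdot S(\sigma_s)\xi_s+O(\eta^3).$$
This is always $O(\beta h)$. Where Lemma 3.4 applies, it equals $\beta h\big(-2\delta(1-\delta)G(y_s)+o(1)\big)$.

For fixed $\tau$ and $t\le\tau/h$, replacing $\sum_{s<t}\nabla\Phi(y_s)\cdot(y_{s+1}-y_s)$ by $\Phi(y_t)-\Phi(y_0)$ causes an error $O(\gamma^2/h)=o(1)$. Hence, on the event of Lemma 3.4, for $t\le\min(\vartheta,\tau/h)$,
$$\frac{\log\mathcal M_t}\beta\ge2(1-\delta)\big(\Phi(y_0)-\Phi(y_t)+\delta G_0\,th\big)-o(1).\tag{13}$$

Suppose that an inward crossing starts in round $0$. If $\vartheta\le\tau/h$, extend the polygonal path $y_0,\dots,y_\vartheta$ by segments to the two components. The definition of $\ell$ shows that $\Phi(y_t)\le\ell+3\delta$ for some $t\le\vartheta$. In that round, the right side of (13) is at least $2(\Phi_j-\ell)-C\delta$. If instead $\vartheta>\tau/h$, the same bound holds at $t=\lfloor\tau/h\rfloor$, provided that $\tau$ was chosen large enough.

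The maximal inequality for $\mathcal M$ therefore bounds the probability of the crossing by
$$e^{-\beta(2(\Phi_j-\ell)-C\delta)}+\exp(-m^{0.6}).$$
The second term is negligible because $\beta=O(\sqrt m)$. Integrating over the initial window and enlarging $C$, we get
$$f\le\sum_{j\notin J}\omega_j\,e^{\beta(2\ell+C\delta)}.$$
Together with (12), this proves (11).

*Conclusion.* Sort the weights in decreasing order, and apply (11) to each initial segment. This yields $\max_j\omega_j\le e^{Cp\delta\beta}\min_j\omega_j$. A global maximizer of $\Phi$ is a rest point, so one component has value $\Phi^*=\max\Phi$. Comparing each $U_j$ with that component gives
$$\pi_m(y_t\in U_j)\le\exp\big(-2\beta(\Phi^*-\Phi_j)+Cp\delta\beta\big).$$
For small $\delta$, this tends to zero whenever $\Phi_j<\Phi^*$. Since $\rho$ can be arbitrarily small, the theorem follows. □

## 4 Examples

We apply Theorem 3.3 to the games tested in [16], after rescaling their payoffs to $[0,1]$. Payoffs below are in the original units.

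**Prisoner's dilemma and battle of the sexes.** Both games are weakly acyclic. Play concentrates on mutual defection in the first and on the two pure equilibria in the second.

**Diagonal game.** For $\psi=0.1$, this cooperative game has two strict equilibria worth $1$ and two worth $0.9$. The greedy learners of [16] reach all four and earn $0.975$ on average. Under (5), only the two optimal equilibria survive, and the payoff tends to $1$.

**Prejudice game and three-player game.** The prejudice game has non-strict equilibria worth $0$ and $1$, and the reported payoff is slightly above $0.75$. Our theorem needs no genericity assumption, and the payoff tends to $1$. In the three-player game, the payoff tends to its maximum value $10$.

**Cyclic game.** This zero-sum game has payoff matrix $\operatorname{diag}(5,20)$ and no pure equilibrium. The greedy learners stop at the pure profile $(1,1)$. Under (5), both strategies concentrate on the mixed equilibrium $(0.8,0.2)$, and the payoff tends to the value $4$.

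## 5 Conclusions

With two samples and a high temperature, independent adaptive learning has small regret against any opponent. The same rule finds equilibria of constant-sum and weakly acyclic games, and optimal equilibria of cooperative games. The sample size matters for this mechanism. As $T\to\infty$, a two-sample learner copies an action of frequency $x$ with probability exactly $x$, so that small payoff biases can accumulate. With $K=3$ and two actions, this probability becomes $x^3+\frac32x(1-x)$, which favors rare actions regardless of their rewards.

Our self-play guarantees concern the limit $t\to\infty$ followed by $m\to\infty$. We give no polynomial bound on the waiting time in weakly acyclic or potential games. We also do not know whether $m^{-1/2}$ is the best regret among order-oblivious rules that recall their own actions, since the lower bound of [18] does not cover them. Other natural next steps are players with different parameters and Markov games.
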